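# A Short Proof of the Error Bound for Spatio-Temporal Signal Recovery Based on Low Rank and Differential Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mao, Qiu, Li, and Gu bounded the error of their Low Rank and Differential Smoothness (LRDS) recovery method, assuming that a linear map built from the sampling pattern and the smoothness penalty is a strict contraction. This paper gives a short proof of that bound, with the same assumption and the same constants. The recovered signal is moved slightly toward the true signal, and one projection identity controls the change in its nuclear norm. No subgradient, dual norm, or singular value thresholding is needed. We also show that, for a connected spatial graph and the original range of the smoothness parameter, the assumption holds exactly when the bipartite graph of sampled positions is connected. This corrects a sufficient condition stated in the original paper.**

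***Index Terms*—spatio-temporal signal, graph signal, recovery error bound, nuclear norm, differential smoothness**

## I. Introduction

### A. Motivation

Readings from $N$ sensors at $M$ time instants form a matrix, many of whose entries may be missing. The LRDS method of Mao *et al.* [1] fills them in by least squares with two penalties. One is the nuclear norm, and the other measures the roughness of the temporal differences on a graph of the sensors.

The main guarantee for this method, [1, Proposition 2], bounds the recovery error by three terms, which reflect the noise, the rank, and the roughness of the true signal. Its published proof relies on several properties of singular value thresholding (SVT), although the statement never mentions that operator. We show that the bound follows directly from the fact that the recovered signal is a minimizer.

### B. Related Works

The differential smoothness penalty is due to Qiu *et al.* [2], and was combined with the nuclear norm in [1]. Higher-order variants, with analyses of their solvers, appear in [3] and [4]. The proof in [1] treats the recovered signal as a fixed point of a thresholded gradient step. For hypotheses similar to its own, [1] points to [5] and [6], which we know only through that citation.

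The closest general arguments come from statistics. Koltchinskii, Lounici, and Tsybakov [7] analyze nuclear norm penalization through monotonicity of the subdifferential. Bellec, Lecué, and Tsybakov [8] combine a subgradient optimality inequality with decomposability of the penalty. The idea of splitting the error by projections onto the singular subspaces of the true matrix is used by Recht, Fazel, and Parrilo [9] and by Negahban and Wainwright [10]. We borrow that idea in a one-sided form, together with the textbook device of testing a minimizer along a line segment.

### C. Contributions

We prove [1, Proposition 2] at full strength, under its original contraction hypothesis. The proof rests on one identity, (8) below, and on the triangle and Cauchy–Schwarz inequalities.

Separately, we determine when the hypothesis holds, for a connected spatial graph and the parameter range of [1, Proposition 3]. The answer shows that the latter proposition is false as stated. The proof of the error bound does not depend on this part.

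Section II fixes the model. Section III contains the results and their proofs. Section IV compares the argument with earlier ones, and Section V concludes.

## II. Preliminaries

### A. The Recovery Model

Let $\mathbf X\in\mathbb R^{N\times M}$ be the true signal, with $N,M\ge2$. The observation is
$$
\mathbf Y=\mathbf J\circ\mathbf X+\mathbf V, \tag{1}
$$
where $\mathbf J\in\{0,1\}^{N\times M}$ marks the sampled entries, $\circ$ is the entrywise product, and $\mathbf V$ is an arbitrary noise matrix.

Let $\mathbf L$ be the Laplacian of an undirected graph $\mathcal G$ on the $N$ sites, with positive edge weights. Let $\mathbf D\in\mathbb R^{M\times(M-1)}$ be the difference matrix, so that the columns of $\mathbf{ZD}$ are the differences of consecutive columns of $\mathbf Z$. For $\alpha,\mu\ge0$, LRDS solves
$$
\min_{\mathbf Z}\ \tfrac12\|\mathbf J\circ\mathbf Z-\mathbf Y\|_F^2+\tfrac\alpha2\operatorname{tr}(\mathbf D^{\mathsf T}\mathbf Z^{\mathsf T}\mathbf L\mathbf Z\mathbf D)+\mu\|\mathbf Z\|_*. \tag{2}
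$$

Define $\mathcal A\mathbf Z=\mathbf J\circ\mathbf Z+\alpha\mathbf{LZDD}^{\mathsf T}$. This operator is self-adjoint for the Frobenius inner product, and
$$
\langle\mathcal A\mathbf Z,\mathbf Z\rangle=\|\mathbf J\circ\mathbf Z\|_F^2+\alpha\|\mathbf L^{1/2}\mathbf{ZD}\|_F^2\ge0. \tag{3}
$$
Up to an additive constant, the objective in (2) is
$$
F(\mathbf Z)=\tfrac12\langle\mathcal A\mathbf Z,\mathbf Z\rangle-\langle\mathbf B,\mathbf Z\rangle+\mu\|\mathbf Z\|_*, \tag{4}
$$
with $\mathbf B=\mathbf J\circ\mathbf Y$.

The solver in [1] uses $\mathbf Y$ in place of $\mathbf J\circ\mathbf Y$, so its limit point minimizes (4) with $\mathbf B=\mathbf Y$. The two choices agree when the noise vanishes at unsampled positions. We allow either one. In both cases $\|\mathbf B-\mathbf J\circ\mathbf X\|_F\le\|\mathbf V\|_F$.

### B. The Nuclear Norm

We take as known that $\|\cdot\|_*$, the sum of the singular values, is a norm. If $\mathbf P$ is an orthogonal projector of rank $r$, then
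$$
\|\mathbf{PZ}\|_*\le\|\mathbf Z\|_*
\qquad\text{and}\qquad
\|\mathbf{PZ}\|_*\le\sqrt r\,\|\mathbf Z\|_F. \tag{5}
$$
The first inequality holds because $\mathbf{PZ}$ is the average of $\mathbf Z$ and its reflection $(2\mathbf P-\mathbf I)\mathbf Z$, which has the same singular values. The second is Cauchy–Schwarz for the at most $r$ nonzero singular values of $\mathbf{PZ}$, together with $\|\mathbf{PZ}\|_F\le\|\mathbf Z\|_F$.

## III. Performance Analysis

### A. Recovery Error Bound

**Proposition 1** ([1, Proposition 2]). *Suppose that, for some $\gamma\in[0,1)$ and all $\mathbf Z\in\mathbb R^{N\times M}$,*
$$
\big\|\mathbf Z-\tfrac14\mathbf J\circ\mathbf Z-\tfrac\alpha4\mathbf{LZDD}^{\mathsf T}\big\|_F\le\gamma\|\mathbf Z\|_F. \tag{6}
$$
*Then every minimizer $\mathbf X^*$ of (4) satisfies*
$$
\|\mathbf X^*-\mathbf X\|_F\le\frac{\|\mathbf V\|_F+\mu\sqrt{\operatorname{rank}(\mathbf X)}+\alpha\|\mathbf{LXDD}^{\mathsf T}\|_F}{4(1-\gamma)}. \tag{7}
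$$

*Proof.* Put $\mathbf E=\mathbf X^*-\mathbf X$ and $r=\operatorname{rank}(\mathbf X)$, and let $\mathbf P$ project orthogonally onto the column space of $\mathbf X$. Since $\mathbf X=\mathbf{PX}=\mathbf{PX}^*-\mathbf{PE}$, we have for $0<t\le1$
$$
\mathbf X^*-t\mathbf E=(1-t)\mathbf X^*+t\,\mathbf{PX}^*-t\,\mathbf{PE}. \tag{8}
$$
By the triangle inequality and (5),
$$
\|\mathbf X^*-t\mathbf E\|_*\le\|\mathbf X^*\|_*+t\sqrt r\,\|\mathbf E\|_F. \tag{9}
$$
Expanding the quadratic part of $F$ therefore gives
$$
0\le\frac{F(\mathbf X^*-t\mathbf E)-F(\mathbf X^*)}{t}
\le\langle\mathbf B-\mathcal A\mathbf X^*,\mathbf E\rangle+\tfrac t2\langle\mathcal A\mathbf E,\mathbf E\rangle+\mu\sqrt r\,\|\mathbf E\|_F.
$$
Let $t\to0$, substitute $\mathbf X^*=\mathbf X+\mathbf E$, and apply Cauchy–Schwarz:
$$
\langle\mathcal A\mathbf E,\mathbf E\rangle\le\big(\|\mathbf B-\mathcal A\mathbf X\|_F+\mu\sqrt r\big)\|\mathbf E\|_F. \tag{10}
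$$
By (6), the left side equals $4\|\mathbf E\|_F^2-4\langle\mathbf E-\frac14\mathcal A\mathbf E,\mathbf E\rangle\ge4(1-\gamma)\|\mathbf E\|_F^2$. On the right side, $\|\mathbf B-\mathcal A\mathbf X\|_F\le\|\mathbf V\|_F+\alpha\|\mathbf{LXDD}^{\mathsf T}\|_F$. If $\mathbf E\ne\mathbf 0$, dividing by $4(1-\gamma)\|\mathbf E\|_F$ gives (7). If $\mathbf E=\mathbf 0$, (7) is trivial. □

**Remark 1.** Hypothesis (6) was used only to bound $\mathcal A$ from below. Thus, whenever $\mathcal A$ is positive definite, (7) holds with its smallest eigenvalue $\lambda_{\min}(\mathcal A)$ as the denominator, whether or not (6) holds. Under (6), we have $\lambda_{\min}(\mathcal A)\ge4(1-\gamma)$, so this form is at least as strong. Positive definiteness also makes $F$ coercive and strictly convex, so the minimizer exists and is unique.

**Remark 2.** The prior-informed method PLRDS of [1] uses the penalty $\mu\|\mathbf Q_1\mathbf Z\mathbf Q_2\|_*$, where $\|\mathbf Q_1\|_2,\|\mathbf Q_2\|_2\le1$. Under (6), its minimizer also satisfies (7). Indeed, (9) is valid for any pair of matrices, so we may apply it to $\mathbf Q_1\mathbf X^*\mathbf Q_2$ and $\mathbf Q_1\mathbf X\mathbf Q_2$. Since $\operatorname{rank}(\mathbf Q_1\mathbf X\mathbf Q_2)\le r$ and $\|\mathbf Q_1\mathbf E\mathbf Q_2\|_F\le\|\mathbf E\|_F$, the rest of the proof is unchanged.

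### B. Successful Recovery Condition

Let $\mathcal H$ be the bipartite graph whose vertices are the $N$ sites and the $M$ time instants, with site $n$ joined to time $m$ when $J_{n,m}=1$.

**Proposition 2.** *Suppose that $\mathcal G$ is connected and $0<\alpha\le3/(4\|\mathbf L\|_2)$. Then (6) holds for some $\gamma\in[0,1)$ if and only if $\mathcal H$ is connected.*

*Proof.* The absolute row sums of the symmetric matrix $\mathbf{DD}^{\mathsf T}$ are at most $4$, so $\|\mathbf{DD}^{\mathsf T}\|_2\le4$. The eigenvalues of $\mathcal A$ therefore lie in $[0,1+4\alpha\|\mathbf L\|_2]\subseteq[0,4]$. The least constant in (6) is then $1-\lambda_{\min}(\mathcal A)/4$, which is below $1$ exactly when $\mathcal A$ is positive definite.

By (3), $\langle\mathcal A\mathbf Z,\mathbf Z\rangle=0$ if and only if $\mathbf L^{1/2}\mathbf{ZD}=\mathbf 0$ and $\mathbf J\circ\mathbf Z=\mathbf 0$. Since $\mathcal G$ is connected, the first equation says that consecutive columns of $\mathbf Z$ differ by constant vectors. Equivalently, $Z_{n,m}=a_n-b_m$ for some labels $a_n,b_m$ on the vertices of $\mathcal H$. The second equation then says that adjacent vertices of $\mathcal H$ have equal labels.

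Such a $\mathbf Z$ is zero exactly when all $N+M$ labels coincide. Equality along edges forces this if and only if $\mathcal H$ is connected. □

**Remark 3.** The criterion is the classical connectivity condition for additive two-way layouts; see, e.g., [11]. The uniqueness condition of [2], restated in [3, Theorem 1], is a special case. It requires that every site be sampled and that some time instant share a sampled site with each of the others.

**Remark 4.** Under the same assumptions on $\mathcal G$ and $\alpha$, [1, Proposition 3] asserts that (6) holds whenever the samples split into two disjoint sets, one meeting every column and the other meeting every row. A counterexample is
$$
\mathbf J=\begin{bmatrix}1&1&0&0\\1&1&0&0\\0&0&1&1\\0&0&1&1\end{bmatrix}.
$$
The diagonal and off-diagonal samples form such a split. However, with $a=(1,1,0,0)$, the nonzero matrix $Z_{n,m}=a_n-a_m$ satisfies $\mathcal A\mathbf Z=\mathbf 0$, so (6) fails for every $\gamma<1$. Consequently [1, Proposition 4], which estimates the probability of such a split, does not by itself certify (6). The error bound is unaffected, since it assumes (6) directly.

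## IV. Comparison with Related Works

### A. The Fixed-Point Argument

The proof in [1] has four ingredients:

1. the Karush–Kuhn–Tucker conditions;
2. the identification of SVT with the resolvent of the nuclear norm subdifferential;
3. the nonexpansiveness of SVT;
4. an estimate of how far SVT moves a matrix.

The proof of Proposition 1 uses none of them.

The fourth ingredient also needs a small repair. Step (b) of [1, (33)] bounds the displacement of $\mathbf X-\frac\alpha4\mathbf{LXDD}^{\mathsf T}$ using the rank of $\mathbf X$, but the former matrix can have larger rank. For example, take $N=M=2$, $\alpha=1$, one edge of unit weight, and $\mathbf X=\operatorname{diag}(1,0)$. That matrix then has determinant $-1/4$ and hence rank two. For small $\mu>0$, its displacement is $\sqrt2\,\mu/4$, which exceeds the claimed $\mu/4$. One further use of nonexpansiveness, to compare with the SVT of $\mathbf X$ itself, fixes the step.

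### B. The Subgradient Argument

The simplest other route to (7) that we know is an adaptation of [7, (2.6)–(2.7)]. The theorem proved there imposes a lower bound on the regularization parameter, so it does not give (7) as stated, but its method does.

One obtains a subgradient at $\mathbf X^*$ from the subdifferential sum rule. Trace duality shows that the polar factor of $\mathbf X$ is a subgradient at $\mathbf X$, and monotonicity of the subdifferential compares the two. The variant in [8] uses the Moreau–Rockafellar theorem and a decomposability inequality for the nuclear norm.

The subgradient route also leads to (10), and it is short once those tools are granted. The gain here is that identity (8) makes the tools unnecessary. Its first two terms together have nuclear norm at most $\|\mathbf X^*\|_*$, and its last term has rank at most $r$. These two observations are all that the proof needs to know about the penalty.

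## V. Conclusions

Under its original contraction hypothesis, the LRDS error bound follows from one projection identity and one comparison of objective values, with no loss in the constants. The same argument covers PLRDS. For a connected spatial graph and $0<\alpha\le3/(4\|\mathbf L\|_2)$, the hypothesis is equivalent to connectivity of the bipartite sampling graph.
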